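# Minimax Rates for the Nonparametric Network Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a bootstrap network can imitate an independent copy of the observed network. The loss is the graph matching Wasserstein distance divided by the density. Link probabilities are assumed to lie within constant factors of the density and to satisfy the neighbourhood condition of Nowakowicz (2024) with effective dimension $d$. For $n$ nodes and expected degree of order $\lambda\ge n^{(d+1)/(d^2+3d+3)}$, a range which contains every $\lambda\ge n^{1/3}$, we prove upper and lower bounds that match up to logarithms. The minimax rate is $n^{-1/2}+(n\lambda)^{-1/(2d+2)}$ when $\lambda\ge n^{1/d}$, and $n^{-1/2}+\lambda^{-1/2}(\lambda^d/n)^{(d+3)/(4d+6)}$ otherwise. For $d\ge2$ the hardest networks have degree about $n^{1/d}$, and both sparser and denser networks can be easier to bootstrap. The procedure attaining the rate is not computationally practical.

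## 1 Introduction

Empirical work on networks usually has a single network to work with. A bootstrap that produces whole networks is attractive in this setting, because any statistic or simulated diffusion can be rerun on its output. How close to a fresh draw can that output be?

Nowakowicz (2024) gives a nonparametric consistency result. Her procedure estimates link probabilities by kernel smoothing, resamples nodes and redraws links. Her Theorem 2 shows that the output can be coupled with a fresh network so that a vanishing fraction of the links differ. It requires the expected degree $\lambda$ to grow faster than $\sqrt{n\log n}$, and every type of individual to have enough similar types. It gives no rate.

In this paper we find the best possible rate up to logarithms, for linking functions that are also bounded away from zero relative to the density. The result covers every effective dimension $d$ and every level of sparsity that her theorem allows.

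One might expect the answer to be the error of estimating the link probabilities, which is never of smaller order than $\lambda^{-1/2}$ in the worst case. When $\lambda\ge n^{1/d}$ the two rates do agree. Below this degree they separate. A bootstrap does not need to know the type of any individual, and it needs to reproduce fine features of the linking function only to the extent that they show in the network.

We make three contributions. The first is a minimum distance bootstrap which exploits this fact. The second is a matching lower bound for all bootstrap procedures, whose hard examples hide their parameters in weighted counts of paths of length three. The third is a description of how sparsity matters. For $d=1$ and $\lambda\ge n^{2/7}$ the rate is $n^{-1/2}\rho^{-1/10}$, where $\rho=\lambda/n$, so sparsity costs very little. For $d\ge2$ the error is largest at $\lambda=n^{1/d}$.

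Section 2 reviews earlier work and Section 3 gives the model and the procedure. Section 4 states the upper bound (Theorem 1) and the lower bound (Theorem 2). Section 5 concludes. All proofs are in Appendix A.

## 2 Related literature

### 2.1 Network bootstrap

Levin and Levina (2019) introduced our loss as a criterion for the bootstrap and proved convergence for random dot product graphs. Nowakowicz (2024) allowed an unknown linking function, building on Auerbach (2022) and Zhang, Levina, and Zhu (2017). Both Wasserstein results bound the loss by the error in the link probabilities. Green and Shalizi (2022) and Zu and Qin (2025) give guarantees for motif densities. Other generators of whole networks include Dilworth, Davis, and Lawson (2024) and Jiang et al. (2026). We know of no earlier minimax lower bound for our loss.

### 2.2 Linking function estimation

The closest rates are those of Gao, Lu, and Zhou (2015) and Klopp, Tsybakov, and Verzelen (2017). For Hölder smoothness $1/d\le1$, the optimal relative root mean squared error for the matrix of link probabilities is

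$$(n\lambda)^{-1/(2d+2)}+\sqrt{\log(\lambda)/\lambda}.$$

The first term reappears in our denser regime, where the upper bound is unsurprising. The second, known as the clustering term, dominates below $\lambda=n^{1/d}$. Our main results identify the smaller quantity that replaces it for the bootstrap.

### 2.3 Other

Bollobás and Riordan (2011) observed that different kernels can give networks of bounded average degree that are close in edit distance. Hirst (2019) proved this for two-block models below the detection threshold, by combining Kantorovich duality with concentration. We use that combination too.

Our selection rule follows Yatracos (1985), and our matching of empirical measures follows Dudley (1969). We also use the second moment calculation for mixtures (Ingster and Suslina 2003) and hyperbolic cross truncation (Smolyak 1963). The sparse convex hull in Lemma A.8 is in the spirit of Maurey's empirical method.

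## 3 Model: setup, definitions and the bootstrap procedure

### 3.1 Setup

The unobserved types $\xi_1,\dots,\xi_n$ are independent and uniform on $[0,1]$. This covers multidimensional types, since any distribution on a Borel space is an image of the uniform one. Given the types, the links $A_{ij}=A_{ji}$, $i<j$, are independent with

$$P(A_{ij}=1\mid\xi)=\rho\,w(\xi_i,\xi_j),$$

where $w$ is symmetric and measurable. We write $P_w$ for the law of $A$, and set $\lambda=n\rho$ and $N=\binom n2$. The distance between two types is

$$d_w(x,x')=\sup_y|w(x,y)-w(x',y)|.$$

### 3.2 The object of interest

Let $d_{GM}(A,A')$ be the smallest number of link changes that make $A'$ isomorphic to $A$, divided by $N$. For two network laws define

$$D(P,Q)=\frac{W_1(P,Q)}{\rho}=\frac1\rho\inf E\,d_{GM}(A,A'),$$

where the infimum is over couplings. A *bootstrap* is any rule assigning a network law $Q_A$ to the observed $A$. Its loss is $D(Q_A,P_w)$. The conclusion of Theorem 2 in Nowakowicz (2024) is that this loss is $o_p(1)$.

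Call a statistic $f$ *Lipschitz* if it ignores node names and changes by at most $1/(N\rho)$ when one link is changed. By Kantorovich duality,

$$D(P,Q)=\max_{f\text{ Lipschitz}}(E_Pf-E_Qf).\tag{1}$$

### 3.3 A minimum distance bootstrap procedure

The procedure takes a finite set $\mathcal S$ of block models, which we construct in Appendix A.1.

1. For each pair of laws in $\mathcal S$, choose a statistic attaining (1). Call this collection $\mathcal F$.
2. Let $Q_A$ minimise $\max_{f\in\mathcal F}|f(A)-E_Qf|$ over $Q\in\mathcal S$.
3. Draw bootstrap networks independently from $Q_A$.

## 4 Main results

**Assumption 1.** The constants $d>0$, $C_0\ge1$ and $0<m<1<M$ are fixed, and:

1.1 $1\le\lambda\le n/(2M)$.

1.2 For all $x$ and $0<\delta\le1$, the set $\{x':d_w(x,x')<\delta\}$ has measure at least $(\delta/C_0)^d$.

1.3 $m\le w\le M$.

Let $\mathcal W$ be the class of functions satisfying 1.2 and 1.3. Assumption 1.2 is that of Nowakowicz (2024), with $d=1/\alpha$ in her notation. It holds for Lipschitz linking functions of types in $[0,1]^d$ whose density is bounded away from zero. The lower bound in 1.3 is our addition. We do not impose $\int w=1$, so $\rho$ is the edge density up to a constant factor.

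Define

$$R_n=n^{-1/2}+\begin{cases}(n\lambda)^{-1/(2d+2)}&\text{if }\lambda^d\ge n,\\[2pt] \lambda^{-1/2}\,(\lambda^d/n)^{(d+3)/(4d+6)}&\text{if }\lambda^d<n,\end{cases}\qquad \kappa_d=\frac{d+1}{d^2+3d+3}.$$

Note that $\kappa_d<\min(1/3,1/d)$.

### 4.1 Upper bound

**Theorem 1.** *Under Assumption 1, the set $\mathcal S$ can be chosen, depending only on $n$, $\rho$ and the constants, so that for $n\ge2$*

$$\sup_{w\in\mathcal W}E_wD(Q_A,P_w)\le C\log n\left(R_n+(n\lambda)^{-1/(d+2)}\right).$$

*If $\lambda\ge n^{\kappa_d}$, then $(n\lambda)^{-1/(d+2)}\le R_n$.*

### 4.2 Lower bound

**Theorem 2.** *There are constants $C$ and $n_0$ such that, for $n\ge n_0$ and $n^{\kappa_d}\le\lambda\le n/(2M)$, every bootstrap satisfies*

$$\sup_{w\in\mathcal W}P_w\left(D(Q_A,P_w)\ge\frac{R_n}{(\log n)^C}\right)\ge\frac14 .$$

Thus $R_n$ is the minimax rate up to logarithms whenever $\lambda\ge n^{\kappa_d}$. The lower bound applies to the kernel bootstrap with any bandwidth rule.

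In the second branch of $R_n$, the exponent of $\lambda$ is $(d^2+d-3)/(4d+6)$. Also, $(n\lambda)^{-1/(d+2)}\le n^{-1/(2d)}$ for $d\ge2$. The two theorems therefore give the following.

**Corollary 1.** *Under Assumption 1, and up to logarithmic factors:*

1. *If $d>(\sqrt{13}-1)/2$, the minimax risk increases polynomially in $\lambda$ on $[n^{\kappa_d},n^{1/d}]$ and decreases polynomially afterwards.*
2. *If $d\ge2$, its maximum over all $1\le\lambda\le n/(2M)$ is $n^{-1/(2d)}$, attained at $\lambda=n^{1/d}$.*

**Example.** For $d=1$ and $\lambda=\sqrt n$ the rate is $n^{-9/20}$, whereas the clustering term is about $n^{-1/4}$. For $d=2$ the rate is $n^{-4/13}$ at $\lambda=n^{3/13}$, worsens to $n^{-1/4}$ at $\lambda=\sqrt n$, and improves to $n^{-1/3}$ for dense networks.

**Remark.** The new exponent has the following informal explanation. The links of a node locate its type to within $\sigma=\lambda^{-1/2}$, which leaves $K=\lambda^{d/2}$ distinguishable classes. Each class can contain $r$ subtypes at mutual distance $\sigma s$, where $s=r^{-1/d}$. An interaction between subtypes has size $\sigma s$, but its visible effect is reduced by a factor $s/\sqrt r$ at each end of the link. Estimating all $(Kr)^2$ interactions costs $Kr/\sqrt{n\lambda}$. Equating this with $\sigma s^3/r$ gives the second branch of $R_n$.

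**Remark.** By (1), the loss measures how well the means of all Lipschitz statistics are reproduced at once. Theorem 2 does not rule out valid confidence intervals for a statistic chosen in advance. As usual for minimax bounds, its hard examples depend on $n$.

## 5 Conclusion and Extensions

Under Assumption 1 and for $\lambda\ge n^{\kappa_d}$, we have found the optimal accuracy of a whole-network bootstrap up to logarithms. We have not determined the rate for smaller degrees, or for linking functions that approach zero. Our procedure uses exhaustive search and known constants. Whether a fast, data-driven method can attain $R_n$ is open.

## List of notation

- $\sigma=\lambda^{-1/2}$ and $\ell=\log n$.
- $C$ is a constant depending only on those in Assumption 1. It may change between lines.
- $a\lesssim b$ means $a\le\ell^Cb$ for large $n$.
- For matrices and operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and entrywise $L^1$ norms.
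- $\preceq$ is the positive semidefinite order. Functions such as $e^G$ act entrywise.
- Diameters of sets of types refer to $d_w$.

## A Appendix: proofs

### A.1 Proof of the upper bound

A *net of radius $\eta$* is a finite set $\mathcal S$ of laws $P_v$, with $m\le v\le M$, such that every $P_w$ with $w\in\mathcal W$ is within $D$-distance $\eta$ of $\mathcal S$. We use two bounds that follow from direct coupling. First, $D(P_w,P_{w'})\le\|w-w'\|_1$. Second, changing the type distribution by $\delta$ in total variation moves the law by at most $2M\delta$.

*Proof of Theorem 1.* By Lemma A.2, a net of radius $\eta$ gives

$$E_wD(Q_A,P_w)\le3\eta+C\sqrt{\frac{\log(2|\mathcal S|)}{n\lambda}}+C\ell\,(n^{-1/2}+n^{-1/d}).\tag{2}$$

Suppose $\lambda^d\ge n$. Average $w$ over products of cells of the partition $\mathcal P_j$ from Lemma A.1. Round the values to mesh $1/n$ and the cell masses to mesh $1/(n|\mathcal P_j|)$. This gives a net of radius $C(2^{-j}+1/n)$ with $\log|\mathcal S|\le C\ell\,2^{2jd}$. Choose $2^j\asymp(n\lambda)^{1/(2d+2)}$, and note that $n^{-1/d}\le(n\lambda)^{-1/(2d+2)}$.

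Suppose $\lambda^d<n$, and put $K=\lambda^{d/2}$. Use the net of Lemma A.4 with $\tau\asymp\min(\tau_1,\tau_2)$, where

$$\tau_1^{2d+3}=\sqrt n/K,\qquad\tau_2^{(d+2)(d+3)}=n/K.$$

The first two terms of (2) are then at most $C\ell(\sigma\tau^{-(d+3)}+n^{-1/2})$. We have

$$\sigma\tau_1^{-(d+3)}=\lambda^{-1/2}(\lambda^d/n)^{(d+3)/(4d+6)},\qquad\sigma\tau_2^{-(d+3)}=(n\lambda)^{-1/(d+2)}\ge n^{-1/d}.$$

This proves the bound. The last claim is immediate if $\lambda^d\ge n$. Otherwise it holds because $\tau_1\le\tau_2$ is equivalent to $\lambda\ge n^{\kappa_d}$. □

**Lemma A.1.** *For $w\in\mathcal W$ and any $L$, there are nested partitions $\mathcal P_0,\dots,\mathcal P_L$ of $[0,1]$ such that $\mathcal P_0$ is trivial and $\mathcal P_j$ has at most $C2^{jd}$ cells, each of diameter at most $C2^{-j}$.*

*Proof.* For $j\ge1$ take a maximal $2^{-j}$-separated set $\mathcal X_j$. The open balls of radius $2^{-j-1}$ around its points are disjoint, so $|\mathcal X_j|\le(C_02^{j+1})^d$. Send each type to the first point of $\mathcal X_L$ at distance less than $2^{-L}$. Likewise send each point of $\mathcal X_{j+1}$ to a point of $\mathcal X_j$ within $2^{-j}$. The cells of $\mathcal P_j$ are the sets of types with a common image in $\mathcal X_j$. Their diameters are at most $4\cdot2^{-j}$. □

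**Lemma A.2.** *For a net of radius $\eta$ and $w\in\mathcal W$, the procedure of Section 3.3 satisfies (2).*

*Proof.* Let $Z=\max_{f\in\mathcal F}|f(A)-E_wf|$, and let $Q\in\mathcal S$ be within $\eta$ of $P_w$. The definitions of $\mathcal F$ and $Q_A$ give

$$D(Q_A,Q)\le2\max_{f\in\mathcal F}|f(A)-E_Qf|\le2Z+2\eta.$$

Hence $D(Q_A,P_w)\le3\eta+2Z$. We split $Z$ using $g_f(\xi)=E[f(A)\mid\xi]$.

*Links.* Given $\xi$, reveal the links one at a time. Each martingale increment of $f$ is bounded by $1/(N\rho)$ and has conditional variance at most $M\rho/(N\rho)^2$. Therefore

$$E\,e^{t(f-g_f)}\le e^{Mt^2/(N\rho)}\qquad\text{for }|t|\le N\rho .$$

Put $\mathcal H=\log(2|\mathcal S|^2)$. If $\mathcal H\le N\rho$, the choice $t=\sqrt{\mathcal HN\rho}$ gives $E\max_f|f-g_f|\le C\sqrt{\mathcal H/(n\lambda)}$. If $\mathcal H>N\rho$, then (2) is trivial because the loss is at most $M$.

*Types.* The function $g_f$ is symmetric, and replacing $\xi_i$ by $x$ changes it by at most $2d_w(\xi_i,x)/n$. Take an independent copy $\xi'$ and let $L=\lceil\log_2n\rceil$. Match as many entries of $\xi$ and $\xi'$ as possible within cells of $\mathcal P_L$, then within cells of $\mathcal P_{L-1}$, and so on.

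The number unmatched after level $j$ is half the total discrepancy of the cell counts, so its expectation is at most $\min(n,\sqrt{n|\mathcal P_j|})$. Thus

$$E\max_f|g_f(\xi)-g_f(\xi')|\le C2^{-L}+C\sum_{j\le L}2^{-j}\min\left(1,\sqrt{2^{jd}/n}\right).$$

Each summand is at most $\max(n^{-1/2},n^{-1/d})$. Jensen's inequality completes the proof. □

The next lemma measures how much of a change in $w$ is visible in the network. It is used for both theorems.

Fix a finite partition whose cells have diameter at most $C\sigma$. Let $\dot w_x$ be the function $w(x,\cdot)$ minus its average over $x$ in the same cell. For $x,x'$ in a common cell, set

$$G_w(x,x')=\frac{4\lambda}{m}\langle\dot w_x,\dot w_{x'}\rangle_{L^2}.$$

This kernel is bounded by $C$. For a kernel $G\succeq0$ on each cell, define the positive operator

$$(T_G\phi)(x)=E\left[e^{G(x,\xi)}\phi(\xi)\mid\xi\text{ is in the cell of }x\right].$$

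For a bounded function $\Delta(x,y)$, viewed as an integral operator, put

$$\mathcal E_G(\Delta)=\|T_G^{1/2}\Delta T_G^{1/2}\|_F^2=E\left[\Delta(x,y)\Delta(x',y')e^{G(x,x')+G(y,y')}\right].$$

Here $x,y$ are independent uniform types, and $x',y'$ are redrawn independently within their cells.

**Lemma A.3.** *Suppose Assumptions 1.1 and 1.3 hold and the cells have diameter at most $C\sigma$. Let $\mathcal G$ be generated by the cells of $\xi_1,\xi_2$, the types $\xi_3,\dots,\xi_n$, and all links except $A_{12}$. Then*

$$E_w\left(E_w[\Delta(\xi_1,\xi_2)\mid\mathcal G]\right)^2\le C\mathcal E_{G_w}(\Delta)+C\|\Delta\|_\infty^2/n.\tag{3}$$

*If $w'$ satisfies the same conditions for the same partition, then*

$$D(P_w,P_{w'})^2\le C\mathcal E_{G_w+G_{w'}}(w-w')+C/n.\tag{4}$$

*Proof.* Condition on the two cells. The posterior of $(\xi_1,\xi_2)$ depends only on $\omega=(\xi_l,A_{1l},A_{2l})_{l\ge3}$. Let $p_{xy}$ be the density of $\omega$ when $(\xi_1,\xi_2)=(x,y)$. By convexity of the reciprocal, the conditional second moment is

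$$\int\frac{(E[\Delta(x,y)p_{xy}])^2}{E\,p_{xy}}\le E\left[\Delta(x,y)\Delta(x',y')\int\frac{p_{xy}\,p_{x'y'}}{p_{x''y''}}\right],$$

where the three pairs are drawn independently from the two cells. Fix $x'',y''$ and put

$$\phi_x(z)=\frac{\rho\,(w(x,z)-w(x'',z))}{\sqrt{\rho w(x'',z)(1-\rho w(x'',z))}}.$$

Define $\chi_y$ in the same way from $y''$. Both functions are bounded by $C\sigma\sqrt\rho=C/\sqrt n$. The inner integral equals

$$\left[\int(1+\phi_x\phi_{x'})(1+\chi_y\chi_{y'})\,dz\right]^{n-2}=e^{n\langle\phi_x,\phi_{x'}\rangle+n\langle\chi_y,\chi_{y'}\rangle}+O(1/n).$$

As kernels in $(x,x')$,

$$0\preceq n\langle\phi_x,\phi_{x'}\rangle\preceq\frac{2\lambda}m\langle\dot w_x-\dot w_{x''},\dot w_{x'}-\dot w_{x''}\rangle\preceq G_w(x,x')+G_w(x'',x'').$$

The last term is a constant no larger than $C$, and the same inequalities hold for $\chi$. Entrywise exponentials and tensor products preserve the order between positive semidefinite kernels. Averaging over the cells gives (3).

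For (4), put $\Delta=w'-w$ and $w_t=w+t\Delta$. For Lipschitz $f$, let $\nabla_{ij}f$ be the effect of switching on link $ij$. Then

$$\frac d{dt}E_{w_t}f=\rho\sum_{i<j}E_{w_t}\left[\Delta(\xi_i,\xi_j)\nabla_{ij}f(A)\right].$$

The variable $\nabla_{12}f$ is $\mathcal G$-measurable and bounded by $1/(N\rho)$. By exchangeability, the derivative is at most $E_{w_t}|E_{w_t}[\Delta(\xi_1,\xi_2)\mid\mathcal G]|$ in absolute value. Apply (3) to $w_t$, use $G_{w_t}\preceq G_w+G_{w'}$, and integrate over $t$. □

**Lemma A.4.** *Let $K=\lambda^{d/2}$ and $\tau=2^q\le n$, with $q\ge0$ an integer. There is a net of radius $C(\sigma\tau^{-(d+3)}+n^{-1/2})$ with*

$$\log|\mathcal S|\le C\ell^2\left(K^2\tau^{2d}+K\tau^{d(d+3)}\right).$$

*Proof.* We attach a short record to each function and show that functions with the same record have close laws.

*Step 1: reduction to step functions.* Let $F=\lceil q(d+3)/2\rceil$. Starting Lemma A.1 at level $\lceil\frac12\log_2\lambda\rceil$ gives nested partitions $\mathcal Q_0,\dots,\mathcal Q_F$, where $\mathcal Q_i$ has at most $CK2^{id}$ cells of diameter at most $C\sigma2^{-i}$.

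Replace $w$ by its averages over products of cells of $\mathcal Q_F$. The difference $\Delta$ is bounded by $C\sigma2^{-F}$ and has mean zero on each product. Apply (4) with the partition $\mathcal Q_F$. Because the means vanish, we may subtract 1 from the exponential in $\mathcal E$, which leaves a factor $O(4^{-F})$. So the replacement costs at most $C(\sigma4^{-F}+n^{-1/2})$, within the stated radius. It preserves the diameter bounds.

Arrange the cells as intervals, in an order compatible with the nesting. Round their lengths to multiples of $1/(n|\mathcal Q_F|)$, at a cost of $C/n$, and discard null cells. Then insert every $\lceil2^{Fd}\rceil$-th endpoint of $\mathcal Q_F$ into all the coarser partitions. This adds at most $CK$ cells to each. Every cell of $\mathcal Q_0$ now contains at most $\lceil2^{Fd}\rceil$ cells of $\mathcal Q_F$.

*Step 2: the first part of the record.* Record the partitions. Also record, to precision $1/n$, the kernel $G_w$ formed with the partition $\mathcal Q_0$. It has at most $CK2^{2Fd}$ entries, so the logarithm of the number of records is at most $C\ell K\tau^{d(d+3)}$.

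For each record choose one function $w^\circ$ which has it, and let $T=T_{2G_{w^\circ}}$ act on the $\mathcal Q_F$-step functions. If $w$ and $w'$ have this record, then $G_w+G_{w'}=2G_{w^\circ}+O(1/n)$ entrywise. Hence (4) gives

$$D(P_w,P_{w'})\le C\|T^{1/2}(w-w')T^{1/2}\|_F+Cn^{-1/2}.\tag{5}$$

*Step 3: eigenvalues of $T$.* We have $\|T\|\le C$. Within each cell of $\mathcal Q_0$,

$$e^{2G_{w^\circ}(x,x')}=\langle\Phi_x,\Phi_{x'}\rangle,\qquad\Phi_x=\bigoplus_{k\ge0}\frac{v_x^{\otimes k}}{\sqrt{k!}},\qquad v_x=\sqrt{8\lambda/m}\;\dot w^\circ_x .$$

The map from $v_x$ to $\Phi_x$ is Lipschitz on bounded sets, so $\Phi$ varies by at most $C2^{-i}$ on each cell of $\mathcal Q_i$. Let $E_i$ denote averaging over these cells. Then

$$\operatorname{tr}\big((I-E_i)T(I-E_i)\big)=\sum_{a\in\mathcal Q_0}E\left[\|\Phi_\xi-(E_i\Phi)_\xi\|^2\mid\xi\in a\right]\le CK4^{-i}.$$

Take $k_i=\lceil CK2^{id}\rceil\ge|\mathcal Q_i|$. By the min–max principle, all eigenvalues of $T$ after the first $2k_i$ are at most $CK4^{-i}/k_i\le C2^{-i(d+2)}$.

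Let $\mathcal V_i$ be spanned by the $\mathcal Q_i$-step functions and the first $2k_i$ eigenvectors, or all of them if there are fewer. These spaces increase, and $\mathcal V_F$ is the whole space. Let $\Pi_i$ project onto $\mathcal V_i\ominus\mathcal V_{i-1}$, with $\mathcal V_{-1}=\{0\}$. Then

$$\operatorname{rank}\Pi_i\le CK2^{id},\qquad\|T^{1/2}\Pi_i\|\le C2^{-i(d+2)/2}.$$

For $i\ge1$, every $w$ with this record also satisfies

$$\|\Pi_iw\|_F\le\|(I-E_{i-1})w\|_F\le C\sigma2^{-i}.$$

*Step 4: the second part of the record.* The blocks $\Pi_iw\Pi_j$ with $i+j\le2q$ have at most $C(q+1)K^2\tau^{2d}$ coordinates, each bounded by $M$. Record them to total Hilbert–Schmidt accuracy $1/n$. This adds at most $C\ell^2K^2\tau^{2d}$ to the logarithm of the number of records.

If $w$ and $w'$ share both parts of the record, the norm in (5) is at most

$$\frac Cn+C\sigma\sum_{i+j>2q}2^{-\max(i,j)}\,2^{-(i+j)(d+2)/2}\le\frac Cn+C\sigma\sum_{k>2q}2^{-k(d+3)/2}\le\frac Cn+C\sigma\tau^{-(d+3)}.$$

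Taking one function for each complete record gives the net. □

### A.2 Proof of the lower bound

*Proof of Theorem 2.* It suffices to prove the bound for each of the two terms of $R_n$.

*The parametric term.* Let $w=1+\gamma_0\mathbb 1(x\le p,\,y\le p)$, where $\gamma_0=\min(M-1,4^{-1/d})$ and $p$ is $1/2$ or $1/2+1/(4\sqrt n)$. Both functions belong to $\mathcal W$. Counting links shows that their laws are at distance at least $\gamma_0/(4\sqrt n)$. The Kullback–Leibler divergence between the two laws of the block memberships is at most $1/4$, so the total variation distance between the networks is below $1/2$. Le Cam's two-point argument gives the claim.

*The construction.* For the other term we use block models with parameters $\gamma,\epsilon,r$, chosen according to two cases.

- **Case I:** $\lambda^d\ge n\ell^{10(d+1)}$. Take $\gamma=(n\lambda)^{-1/(2d+2)}$, $\epsilon=\gamma\ell^{-2}$ and $r=1$.
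- **Case II:** $\lambda^d<n\ell^{10(d+1)}$. Let $r$ be the largest power of two not exceeding $\max\{1,(n/\lambda^d)^{d/(4d+6)}\}$. Take $\gamma=\sigma\ell^2$, $s=\ell^{-c_0}r^{-1/d}$ and $\epsilon=\sigma s$.

The large constant $c_0$ is chosen last. The exponents hidden in $\lesssim$ do not depend on it. Set

$$J=\lceil\log_2n\rceil+3,\qquad\beta=J^{-2-1/d},\qquad K=\left\lfloor(2\gamma)^{-d}/(2J)\right\rfloor .$$

In both cases $\gamma\ge\sigma\ell^2$, $\gamma$ is polynomially small, and $K\le n$. In Case II, the condition $\lambda\ge n^{\kappa_d}$ gives $r\le\lambda^{d/(2d+2)}$. For large $n$ and some $c>0$ we then have

$$r\le\min(K,\sqrt\lambda,n^{1/4}),\qquad Kr\le n^{4/5},\qquad ns^3/r\ge n^{1/2+c}.\tag{6}$$

Each node has a uniform *group* $g_i\in\{1,\dots,J\}$. Group 1 is the left side $\mathcal L$, group 2 is the right side $\mathcal R$, group 3 consists of *anchors*, and the remaining groups are *rulers*. Each node also has a *label* $a_i$. It is uniform on $\{1,\dots,K\}$ on the two sides, uniform on $\{1,\dots,r\}$ for anchors, and equal to 1 for rulers. We write $z_i=(g_i,a_i)$.

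Start from the value $1+\beta(g+g')$ between groups $g$ and $g'$. Between a non-ruler with label $a$ and the $k$th ruler group, add $\gamma$ times the $k$th binary digit of $a-1$. The parameter is a $Kr\times Kr$ sign matrix $\theta$ with $r\times r$ blocks $\theta_{ab}$, and it enters as follows.

- In Case I, add $\epsilon\theta_{ab}$ between left label $a$ and right label $b$.
- In Case II, give each left or right node an independent uniform *mark* $(u,\zeta)\in\{1,\dots,r\}\times\{\pm1\}$. Fix an $r\times r$ Hadamard matrix $H$. Add $\epsilon\zeta H_{uv}$ between such a node and an anchor with label $v$. Add $\epsilon\zeta\zeta'(\theta_{ab})_{uu'}$ between a left node $(a,u,\zeta)$ and a right node $(b,u',\zeta')$.

Call the resulting function $w_\theta$ and its law $P_\theta$. We also use the reference model $\theta=0$.

*Membership in $\mathcal W$.* Assumption 1.3 holds for large $n$. All types are within distance $J^{-1/d}$ of each other. A group has mass $1/J$ and diameter at most $2\gamma$. The types with a given value of $z$ have mass at least $1/(JK)\ge(2\gamma)^d$ and diameter at most $2\epsilon$. Every block has mass at least $1/(2JKr)\ge(2\epsilon)^d$. These four statements give Assumption 1.2 at all scales.

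*Fano's inequality.* By the matrix Bernstein inequality, at least half of all sign matrices satisfy

$$\max_{a,b}\|\theta_{ab}\|\le\ell^2\sqrt r.\tag{7}$$

A Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-(Kr)^2/8}$ of all sign matrices. Greedy selection therefore gives at least $\frac12e^{(Kr)^2/8}$ matrices satisfying (7), any two of which differ in at least a quarter of their entries.

Lemmas A.6–A.8 show that, for this family, $KL(P_\theta\|P_0)=o((Kr)^2)$. They also show that the laws are pairwise separated in $D$, up to a power of $\ell$, by $\gamma$ in Case I and by $\sigma r^{-1-3/d}$ in Case II. Each is at least the second term of $R_n$ up to a power of $\ell$. A bootstrap with loss below half the separation identifies $\theta$. By Fano's inequality, this fails with probability $1-o(1)$ for some $\theta$. □

**Conventions for the separation lemmas.** Fix distinct $\theta,\theta'$ in the family and put $\vartheta=\theta-\theta'$. Writing $\langle\cdot,\cdot\rangle$ for the average of entrywise products, we have

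$$\langle\theta,\vartheta\rangle-\langle\theta',\vartheta\rangle\ge1.\tag{8}$$

Suppose that $D(P_\theta,P_{\theta'})\le h/(2N\rho)$. Take an optimal coupling, align the two networks, and apply a common uniform permutation. By exchangeability, the marginal laws are unchanged. Attach types to each network from their conditional law. Markov's inequality then gives

$$P(A\text{ and }A'\text{ differ in at most }h\text{ links})\ge1/2.\tag{9}$$

So there is a realisation of this event on which each network also has any given properties of probability $1-o(1)$.

Let $\bar A_{ij}=A_{ij}-\rho(1+\beta(g_i+g_j))$ for $i\ne j$, with zero diagonal. Let $X$ be the $n\times n$ matrix equal to $\bar A$ on $\mathcal L\times\mathcal R$ and zero elsewhere. Let $U$ be the analogous matrix for rows in $\mathcal L\cup\mathcal R$ and anchor columns. Primes refer to the second network.

**Lemma A.5.** *There is a property of $(A,z)$, of probability $1-o(1)$ under every $P_\theta$, such that two networks which have it and differ in at most $h$ links satisfy*

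$$\|X-X'\|_1+\|U-U'\|_1\lesssim h,\qquad\#\{i:a_i\ne a_i'\}\lesssim h/(\gamma\lambda).$$

*Proof.* The property has two parts.

- Every degree is within $\beta\lambda/4$ of $\lambda(1+\beta g_i+\beta(J+1)/2)$.
- For every non-ruler $i$ and every $k$, the sum of $\bar A_{il}$ over the $k$th ruler group is within $\gamma\lambda/(4J)$ of $\gamma\lambda/J$ times the $k$th digit of $a_i-1$.

Both follow from Bernstein's inequality given $\xi_i$, since $\sigma\ell^2\le\gamma=o(\beta)$.

A node whose group differs between the networks has degrees differing by at least $\beta\lambda/2$. There are thus at most $4h/(\beta\lambda)$ such nodes. Their rows and columns in $\bar A$ and $\bar A'$ have total absolute sum at most $Ch/\beta$. All other entries of $\bar A-\bar A'$ have total absolute sum at most $2h$. This proves the first claim.

It also bounds the total change in the ruler sums by $Ch/\beta$. A node with the same group but a different label changes one of these sums by at least $\gamma\lambda/(2J)$, which proves the second claim. □

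**Lemma A.6.** *In Case I, $KL(P_\theta\|P_0)=o(K^2)$ and $D(P_\theta,P_{\theta'})\ge\ell^{-C}\gamma$.*

*Proof.* Conditioning on the types gives $KL\le Cn\lambda\epsilon^2=C\gamma^{-2d}\ell^{-4}=o(K^2)$.

Let $f=\sum X_{ij}\vartheta_{a_ia_j}$ and $S=n\lambda\epsilon/J^2$. The variance of $f$ is at most $Cn\lambda+Cn\lambda^2\epsilon^2=o(S^2)$, so $f=S(\langle\theta,\vartheta\rangle+o_p(1))$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, all $K^n$ label vectors $a'$ satisfy

$$\left|\sum(X_{ij}-E[X_{ij}\mid\xi])\,\vartheta_{a'_ia'_j}\right|\le Cn\sqrt{\lambda\ell}=o(S).$$

The last step uses $\epsilon\sqrt\lambda\ge\ell^3$. On a realisation of (9) with these properties,

$$|f'-f|\le2\|X'-X\|_1+8\lambda\epsilon\,\#\{i:a_i\ne a_i'\}+o(S)\le\ell^Ch+o(S)$$

by Lemma A.5. By (8), $|f'-f|\ge(1-o(1))S$. So (9) is impossible when $h$ is $S$ divided by a large enough power of $\ell$. □

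**Lemma A.7.** *In Case II, the divergence between the joint laws of $(A,z)$ under $\theta$ and under $0$ satisfies $KL\lesssim ns^6/r^2+1$. For large $c_0$ it is $o((Kr)^2)$.*

*Proof.* The vector $z$ and the links outside $\mathcal L\times\mathcal R$ have the same joint law in both models. Under $P_0$ the remaining links are conditionally independent, each with probability $\rho(1+3\beta)$. Put $\Delta=w_\theta-w_0$, and partition the types by the value of $z$. The chain rule, the chi-squared bound on a Bernoulli divergence and conditional Jensen give

$$KL\le CN\rho\,E_\theta\left(E_\theta[\Delta(\xi_1,\xi_2)\mid\mathcal G]\right)^2.$$

The cells have diameter at most $2\sigma$, so (3) applies. On the left cell with label $a$, the kernel $G_{w_\theta}$ equals $\zeta\zeta'\Gamma_{uu'}$, where

$$\Gamma=\frac{4s^2}{mJ}\left(I+\frac1{Kr}\sum_b\theta_{ab}\theta_{ab}^\top\right).$$

By (7), $\|\Gamma\|\lesssim s^2$, which is at most 1 for large $c_0$. On functions of the form $\zeta\phi(u)$, the operator $T_{G_{w_\theta}}$ acts as the matrix $r^{-1}\sinh\Gamma$. Its norm there is at most $r^{-1}\sinh\|\Gamma\|\lesssim s^2/r$. The same holds on right cells.

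The function $\Delta$ has this form in each argument, and $|\Delta|\le\epsilon$. Hence

$$KL\lesssim n\lambda\epsilon^2\left(s^4/r^2+1/n\right)\le ns^6/r^2+1.$$

Finally, the choice of $r$ gives $ns^6/r^2\le C\ell^{-6c_0}\lambda^dr^2$, and $\lambda^d\lesssim K^2$. □

**Lemma A.8.** *In Case II, for large $c_0$, $D(P_\theta,P_{\theta'})\ge\ell^{-C}\sigma s^3/r$.*

*Proof.* We build a statistic which separates the two models and changes little under a small number of edits.

For a label vector $a$, let $I(a)$ be the $n\times r$ matrix with entries $\mathbb 1(a_l=v)$. Define

$$Y=\sqrt{r/\lambda}\;U\,I(a),\qquad\Psi_{ab}=r^{-2}H^\top\vartheta_{ab}H,$$

$$\psi_{ij}=Y_i^\top\Psi_{a_ia_j}Y_j,\qquad f=\sum_{i,j}X_{ij}\psi_{ij},$$

where $Y_i$ is the $i$th row of $Y$. Thus $f$ is a weighted count of anchor–left–right–anchor paths. We have $\|\Psi_{ab}\|\lesssim r^{-1/2}$ by (7), and $\|\Psi_{ab}\|_F\le2$.

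*Step 1: typical networks.* Put $\Lambda=\ell^2$. With probability $1-o(1)$:

- (T1) $\|U\|\lesssim\sqrt\lambda$.
- (T2) All entries of $Y$ are at most $\Lambda$ in absolute value, and $|\psi_{ij}|\lesssim1$ for all $i\ne j$.
- (T3) The rows of $Y$ with any one value of $z_i$ form a matrix of norm $\lesssim\sqrt{n/K}$.

To see this, first condition on the types. By (6) we may assume that each left or right label occurs at most $n/K$ times. We may also assume that anchor label $v$ occurs $\nu_vn/(Jr)$ times, with $|\nu_v-1|\lesssim\sqrt{r/n}$. The entries of $Y$ are then independent with variance at most $C$. They are sums of independent terms bounded by $\sqrt{r/\lambda}\le1$. For $i\in\mathcal L\cup\mathcal R$,

$$E[Y_{iv}\mid\xi]=\frac sJ\,\zeta_i\,\nu_v\,\frac{H_{u_iv}}{\sqrt r},\tag{10}$$

so each mean row has norm at most 1. Also $\|E[U\mid\xi]\|\le\lambda\epsilon\le\sqrt\lambda$. The matrix Bernstein inequality now gives (T1) and (T3).

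The scalar inequality gives $|e^\top Y_i|\le\Lambda$ with probability at least $1-n^{-5}$, for any unit vector $e$ independent of $Y_i$. Apply this to the coordinate vectors, and then to the direction of $\Psi_{a_ia_j}Y_j$, whose norm is $\lesssim1$. This gives (T2).

*Step 2: the signal.* Let $S=n\sqrt\lambda\,s^3/(J^4r)$. We claim that

$$f=S\left(\langle\theta,\vartheta\rangle+o_p(1)\right).\tag{11}$$

Condition only on the groups and the anchor labels, with counts as above. Since $E[Y_iY_i^\top\mid\xi]\preceq CI$, we have $E\psi_{ij}^2\le C\max\|\Psi_{ab}\|_F^2\le C$. Hence $\sum(X_{ij}-E[X_{ij}\mid\xi])\psi_{ij}$ has mean zero and variance at most $Cn\lambda$.

The rest of $f$ is

$$\rho\epsilon\sum_{i\in\mathcal L,\,j\in\mathcal R}\zeta_i\zeta_j(\theta_{a_ia_j})_{u_iu_j}\psi_{ij}.$$

Terms with disjoint indices are independent, so its variance is at most $C\rho^2\epsilon^2n^3\le Cn\lambda$. The normalised rows $o_u=H_{u\cdot}/\sqrt r$ satisfy $o_u^\top\Psi_{ab}\,o_{u'}=(\vartheta_{ab})_{uu'}/r$. The factors $\nu_v$ in (10) change this expression by $\lesssim n^{-1/2}$, which is $o(1/r)$. So the conditional mean is

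$$\rho\epsilon\,|\mathcal L||\mathcal R|\,\frac{s^2}{J^2r}\left(\langle\theta,\vartheta\rangle+o(1)\right).$$

Both sides have size $(1+o_p(1))n/J$, and $\sqrt{n\lambda}=o(S)$ by (6). This proves (11).

*Step 3: uniform stability.* Let $t=\lfloor\ell^{-c_1}ns^3/r\rfloor$, where $c_1$ is a constant fixed in Step 4. For a label vector $a'$ that differs from $a$ in at most $t$ places, let $Y^{a'}$ be $\sqrt{r/\lambda}\,U\,I(a')$ with its entries clipped to $[-\Lambda,\Lambda]$.

Let $\mathcal B$ consist of the $\{0,\pm1\}$-valued arrays with rows in $\mathcal L\cup\mathcal R$ and $r$ columns that have at most $\lceil\sqrt r\rceil$ nonzero entries in each row and at most $t$ on each side. For $B\in\mathcal B$ put

$$V_i=Y_i^{a'}+2\Lambda\sqrt r\,B_i,\qquad\psi^{a',B}_{ij}=V_i^\top\Psi_{a_i'a_j'}V_j .$$

We claim that, with $P_\theta$-probability $1-o(1)$,

$$\max_{a',B}\left|\sum_{\mathcal L\times\mathcal R}X_{ij}\left(\psi^{a',B}_{ij}-\psi_{ij}\right)\right|\lesssim t\sqrt\lambda.\tag{12}$$

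Fix $z$ and $U$ satisfying (T1)–(T3). They determine all the coefficients in (12). Clipping is a contraction that fixes $Y$, so

$$\|Y^{a'}-Y\|_F^2\le\frac r\lambda\|U\|^2\cdot2t\lesssim rt.$$

Let $\tilde Y_i\in\mathbb R^{Kr}$ contain $Y_i$ in block $a_i$ and zeros elsewhere. Similarly, let $\tilde V_i$ contain $V_i$ in block $a_i'$. Each $\delta_i=\tilde V_i-\tilde Y_i$ is supported on at most two blocks. The last display, (T2) and the sparsity of $B$ give $\sum_i\|\delta_i\|^2\lesssim rt$. With $\Psi$ the full block matrix,

$$\psi^{a',B}_{ij}-\psi_{ij}=\delta_i^\top\Psi\tilde Y_j+\tilde Y_i^\top\Psi\delta_j+\delta_i^\top\Psi\delta_j .$$

Summing (T3) over the $K$ labels gives $\sum_{j\in\mathcal R}(\delta_i^\top\Psi\tilde Y_j)^2\lesssim(n/r)\|\delta_i\|^2$. The second term is symmetric to the first. The squares of the third term sum to $\lesssim r^{-1}(rt)^2\le nt$. Moreover $\|V_i\|\lesssim r^{3/4}$. Therefore

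$$\sum_{\mathcal L\times\mathcal R}\left(\psi^{a',B}_{ij}-\psi_{ij}\right)^2\lesssim nt,\qquad\max_{\mathcal L\times\mathcal R}\left|\psi^{a',B}_{ij}-\psi_{ij}\right|\lesssim r\le\sqrt\lambda .$$

Under $P_0$, given $z$ and $U$, the $X_{ij}$ are independent and centred with variance at most $2\rho$. There are at most $e^{Ct\ell}$ pairs $(a',B)$. By Bernstein's inequality, the maximum in (12) is $\lesssim\sqrt{\rho nt\cdot t}+t\sqrt\lambda$, except with probability $e^{-t}$.

So the event that (T1)–(T3) hold but (12) fails has $P_0$-probability at most $e^{-t}$. By Lemma A.7 and the change of measure bound in Appendix A.3, its $P_\theta$-probability is at most

$$\frac{KL+\log2}{t}\le\ell^{C+c_1}s^3+\ell^C/t .$$

This tends to zero once $c_0$ is large relative to $c_1$, which proves (12).

*Step 4: comparing the two networks.* Suppose that (9) holds with $h=\ell^{-c_2}t\sqrt\lambda$. Choose a realisation on which both networks have all the properties above. For a large constant $c_2$, Lemma A.5 shows that $a$ and $a'$ differ in at most $t$ places, and that

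$$\|X-X'\|_1+\|U-U'\|_1\le t\sqrt\lambda.$$

Clipping fixes $Y'$. Hence $Y'-Y^{a'}$ has entries at most $2\Lambda$ in absolute value, and $\|Y'-Y^{a'}\|_1\le t\sqrt r$. The array $(Y'-Y^{a'})/(2\Lambda\sqrt r)$ therefore has absolute entries at most 1, absolute row sums at most $\sqrt r$, and total absolute sum at most $t$.

By the integrality result in Appendix A.3, on each side this array is a convex combination of the arrays allowed in $\mathcal B$. The sum in (12) is affine in the left rows of $B$ and, separately, in the right rows. So (12) also holds with $\psi'_{ij}$ in place of $\psi^{a',B}_{ij}$. Using (T2) for the second network, we obtain

$$|f'-f|\le\left|\sum(X'_{ij}-X_{ij})\psi'_{ij}\right|+\left|\sum X_{ij}(\psi'_{ij}-\psi_{ij})\right|\le\ell^Ct\sqrt\lambda,$$

where $C$ does not depend on $c_0$, $c_1$ or $c_2$. For large $c_1$ the right side is below $S/2$, which contradicts (8) and (11). Hence

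$$D(P_\theta,P_{\theta'})>\frac h{2N\rho}\ge\frac12\,\ell^{-c_1-c_2}\,\frac{\sigma s^3}r.\qquad\square$$

### A.3 Useful results

**Bernstein's inequality** (Tropp 2012, Theorem 1.6). Let an $n_1\times n_2$ matrix $Z$ be a sum of independent centred matrices, each supported on one fixed entry and bounded there by 1. If the variances in each row and each column of $Z$ sum to at most $v$, then

$$P(\|Z\|\ge x)\le(n_1+n_2)\exp\left(-\frac{x^2}{2v+2x/3}\right).$$

The scalar inequality is the case $n_1=n_2=1$.

**Fano's inequality and change of measure** (see Tsybakov 2009, Chapter 2). Any rule for identifying one of $k$ laws $P_1,\dots,P_k$ has maximal error probability at least

$$1-\frac{\max_jKL(P_j\|P_0)+\log2}{\log k},$$

for any law $P_0$. By data processing, $Q(\mathcal A)\le e^{-t}$ implies $P(\mathcal A)\le(KL(P\|Q)+\log2)/t$.

**Schur products.** The entrywise product of positive semidefinite kernels is positive semidefinite. Hence $0\preceq G\preceq G'$ implies $e^G\preceq e^{G'}$. The operator norm is submultiplicative under entrywise products.

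**Integrality** (see Schrijver 2003). Consider a family of coordinate sets, any two of which are nested or disjoint. Its incidence matrix is totally unimodular. So a polytope defined by $x\ge0$ and integer upper bounds on the sums over these sets has integer vertices. In Lemma A.8 we apply this within each orthant to the single entries, the rows and the whole side.
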